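# A COMPUTATIONAL BARRIER TO CERTIFYING GENERALIZATION OF OVER-PARAMETERIZED 3-LAYER RELU NETWORKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

For two-layer ReLU networks, the distance of each unit from its initialization gives a generalization bound that is easy to compute and does not grow with the width. Assuming that a noisy planted sparse vector is hard to detect, we show that three layers admit no such bound. Consider width $h$, a suitable polylogarithmic radius around the initialization, and any normalized, separated sample of at most $h^a$ points, where $a<1/8$. Every polynomial-time upper bound on the Rademacher complexity that is valid for all initializations is then vacuous, with high probability, at the standard Gaussian initialization. This includes samples whose true complexity tends to zero. For bounds dominated by polynomials of degree at most $h^{1-8a-\epsilon}$, we prove a moment version with no hardness assumption. The proof hides a locally decodable code in weights that look Gaussian.

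## 1 INTRODUCTION AND RELATED WORK

Wide neural networks generalize even though they have enough parameters to fit noise. A common way to explain this is to prove a capacity bound in terms of the weights, evaluate it on networks of increasing width, and check that it stays small. Neyshabur et al. (2018) proposed unit-wise distances from initialization for this purpose in two-layer networks. Singh et al. (2024) sought the analogous measure for three layers. Their bound does not involve the initial middle layer $\mathbf V^0$, and Section 2.1 shows that it cannot hold as stated. The direct repair inserts $\|\mathbf V^0\|_F$, which grows like $\sqrt h$. Is there a better function of the initialization to put in its place?

We show that, under an average-case hardness assumption, no efficiently computable one is width-independent. This holds even if the function reads all the initial weights and all the training data, and even if it only has to be small for Gaussian weights. The result concerns bounds that are valid for every initialization and that depend on the trained network only through its unit-wise radius. To our knowledge, it is the first computational lower bound for certifying the capacity of randomly initialized networks. Earlier negative results are discussed in Appendix A.2.

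## 2 CERTIFYING GENERALIZATION OF THREE-LAYER RELU NETWORKS

We study binary classification with the networks

$$f(\mathbf x)=\big\langle \mathbf w,[\mathbf V[\mathbf U\mathbf x]_+]_+\big\rangle,\qquad \mathbf U\in\mathbb R^{h\times d},\quad \mathbf V\in\mathbb R^{h\times h},\quad \mathbf w\in\mathbb R^h,$$

and the ramp loss $\ell(f(\mathbf x),y)=\min\{1,[1-yf(\mathbf x)]_+\}$. We use the class of Singh et al. (2024), with equal budgets for all units in a layer:

$$\mathcal F_R=\mathcal F_R(\mathbf U^0,\mathbf V^0)=\Big\{f:\ |w_j|\le \tfrac R{\sqrt h},\ \ |v_{j,i}-v^0_{j,i}|\le \tfrac Rh,\ \ \|\mathbf u_i-\mathbf u_i^0\|\le \tfrac R{\sqrt h}\Big\}.$$

Here $\mathbf u_i$ and $\mathbf v_j$ denote rows. The constraints imply $\|\mathbf w\|,\|\mathbf V-\mathbf V^0\|_F,\|\mathbf U-\mathbf U^0\|_F\le R$, so our lower bounds also apply to Frobenius balls.

*Gaussian initialization* means that the entries of $\mathbf U^0$ and $\mathbf V^0$ are independent $N(0,1/h)$. For a sample $S=\{(\mathbf x_k,y_k)\}_{k=1}^m$ with input matrix $\mathbf X\in\mathbb R^{d\times m}$, let

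$$\mathcal R_S(\ell\circ\mathcal F_R)=\mathbb E_\sigma\sup_{f\in\mathcal F_R}\frac1m\sum_{k=1}^m\sigma_k\,\ell(f(\mathbf x_k),y_k).$$

This quantity is at most $1/2$. It equals $1/2$ if $\mathcal F_R$ *shatters* $S$, meaning that for every $y\in\{\pm1\}^m$ some $f\in\mathcal F_R$ has $y_kf(\mathbf x_k)\ge1$ for all $k$.

**Definition 1.** A *certificate* is a function $B$ such that $B(\mathbf U^0,\mathbf V^0,S,R)\ge\mathcal R_S(\ell\circ\mathcal F_R)$ for all values of its arguments. It is *vacuous* when $B\ge 1/2$.

**Definition 2.** A sample is *admissible* if $d\le h$, every input has the form $\mathbf x_k=(1,\bar{\mathbf x}_k)/\sqrt2$ with $\|\bar{\mathbf x}_k\|=1$, and $\|\mathbf x_k-\mathbf x_{k'}\|\ge1/\ln h$ for $k\ne k'$.

Thus admissible inputs are normalized, have a bias coordinate, and are mildly separated.

### 2.1 Computable Bounds and the True Complexity

The bound in Theorem 1 of Singh et al. (2024) is proportional to the budget for $\mathbf V-\mathbf V^0$, so it is zero when the middle layer is frozen. Take one unit per hidden layer, $u=v=1$, and the single input $x=1$. Output weights of norm at most one then produce both margins $+1$ and $-1$, so the complexity is $1/2$. The following is a valid replacement.

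**Proposition 1.** *For unit-norm inputs and every initialization,*

$$\mathcal R_S(\ell\circ\mathcal F_R)\le\frac{4R}{\sqrt m}\big(R+\|\mathbf V^0\|_F\big)\Big(R+\frac{\|\mathbf U^0\mathbf X\|_F}{\sqrt m}\Big).$$

*For two-layer networks $\langle\mathbf w,[\mathbf U\mathbf x]_+\rangle$ with the same constraints on $\mathbf w$ and $\mathbf U$, the bound holds without the factor $R+\|\mathbf V^0\|_F$.*

At Gaussian initialization the two-layer bound is free of the width, whereas the three-layer bound needs $m\gg h$. The true complexity can be far smaller.

**Proposition 2.** *Let $S$ be admissible, $m\le h$ and $R\ge1$. Put $\tau=\|(\bar{\mathbf x}_1,\dots,\bar{\mathbf x}_m)\|_{\rm op}^2/m$. At Gaussian initialization, with probability $1-e^{-\Omega(h)}$,*

$$\mathcal R_S(\ell\circ\mathcal F_R)=O\big(R^3\sqrt{\tau\ln(e/\tau)}\big).$$

For orthonormal $\bar{\mathbf x}_k$ we have $\tau=1/m$. For $m\ge d$ uniformly random directions, $\tau=O(1/d)$ with high probability. So when $R$ is polylogarithmic in $h$, the true complexity can tend to zero even in polylogarithmic input dimension.

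### 2.2 The Barrier

Our hardness assumption concerns the noisy *planted sparse vector* problem. One observes $\xi_1,\dots,\xi_M\in\mathbb R^n$, drawn from one of two laws.

- **Null.** The $\xi_i$ are independent $N(0,I_n)$.
- **Planted.** A unit vector $\mathbf r$ is drawn uniformly, and $\xi_i=(2\rho)^{-1/2}s_i\mathbf r+\zeta_i$. Given $\mathbf r$, all the $s_i$ and $\zeta_i$ are independent, with $\zeta_i\sim N(0,I_n-\frac12\mathbf r\mathbf r^\top)$. Each $s_i$ equals $+1$ or $-1$ with probability $\rho/2$ each, and $0$ otherwise.

**Assumption 1.** *Fix any $\epsilon_0>0$. Along any sequence of parameters with $M\to\infty$, $n\le M$, $\rho\le M^{-\epsilon_0}$ and $\rho n\ge M^{1/2+\epsilon_0}$, no polynomial-time test distinguishes the two laws with error tending to zero. Tests may be randomized and non-uniform.*

This is the detection form of the threshold $\rho n\approx\sqrt M$ conjectured by Mao & Wein (2021). It makes no reference to neural networks.

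The key lemma is unconditional. It converts an instance of this problem into an initialization. Here and in the theorem, $o(1)$ refers to $h\to\infty$.

**Lemma 1.** *Fix $a\in(0,1/8)$ and $\epsilon\in(0,1-8a)$, and put $a'=a+\epsilon/16$. There are a constant $C$ and parameters*

$$M=h^{1+2a'+o(1)},\qquad n=h^{1-2a'+o(1)},\qquad \rho=h^{-a'+o(1)}$$

*for which the following holds with $R=(\ln h)^C$. Given an admissible $S$ with $m\le h^a$, a randomized polynomial-time map sends $(\xi_1,\dots,\xi_M)$ to $(\mathbf U^0,\mathbf V^0)$ so that:*

1. *Under the null law, $(\mathbf U^0,\mathbf V^0)$ is exactly a Gaussian initialization.*
2. *Under the planted law, $\mathcal F_R(\mathbf U^0,\mathbf V^0)$ shatters $S$ with probability $1-o(1)$.*
3. *Let $P$ be a polynomial of degree at most $h^{1-8a-\epsilon}$ in the entries of $\mathbf V^0$, whose coefficients are arbitrary measurable functions of $(\mathbf U^0,S)$. If $\mathbb E_{\rm null}P^2<\infty$, then*
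$$|\mathbb E_{\rm planted}P-\mathbb E_{\rm null}P|\le o(1)\,(\mathbb E_{\rm null}P^2)^{1/2}.$$

The construction works as follows. A small update of the first layer stores a locally decodable encoding of the labels. On input $\mathbf x_k$, the first-layer activations select the parity checks that decode $y_k$. The planted vector is sparse, so most second-layer units see no check, and almost all the others see exactly one. The output layer reads its parity.

**Theorem 1.** *Take $a,\epsilon,R$ as in Lemma 1. For each $h$, let $S$ be any admissible sample with $2\le m\le h^a$, and let the initialization be Gaussian.*

**(a)** *Under Assumption 1, every polynomial-time certificate satisfies*
$$\Pr\big[B(\mathbf U^0,\mathbf V^0,S,R)\ge\tfrac12\big]=1-o(1).$$

**(b)** *Let $\mathcal D$ be uniform on $S$, and let $S'$ consist of $\lfloor m/2\rfloor$ independent draws from $\mathcal D$. Let $B'(\mathbf U^0,\mathbf V^0,S',R)$ be computable in polynomial time. Suppose that for every initialization, with probability at least $1-\delta$ over $S'$, every $f\in\mathcal F_R$ with zero ramp loss on $S'$ has classification error at most $B'$ on $\mathcal D$. Under Assumption 1,*
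$$\Pr\big[B'\ge\tfrac12\big]\ge1-\delta-o(1).$$

**(c)** *With no hardness assumption, suppose that a certificate satisfies $B^{L}\le P$ for all initializations, where $L\ge1$ and $P$ is as in Lemma 1(3). Then*
$$(\mathbb E P^2)^{1/(2L)}\ge\tfrac12-o(1).$$

Admissible samples of size $\lfloor h^a\rfloor$ exist in dimension $d=O(\log h)$. Hence, under Assumption 1, no polynomial-time certificate has typical size $(Rd)^{O(1)}h^{o(1)}m^{-c}$ at Gaussian initialization, for any fixed $c>0$. By Proposition 2, the failure occurs even on samples whose true complexity is $\tilde O(m^{-1/2})$.

Part (c) covers spectral formulas. Suppose that $B\le\|Q\|_{\rm op}$, where $Q$ has at most $e^t$ rows for an integer $t\ge 1$, and its entries are polynomials of degree $D_0$ in $\mathbf V^0$. Take $P=\operatorname{tr}\big((QQ^\top)^t\big)\le e^t\|Q\|_{\rm op}^{2t}$ and $L=2t$. If $2tD_0\le h^{1-8a-\epsilon}$, we obtain $(\mathbb E\|Q\|_{\rm op}^{4t})^{1/(4t)}\ge0.3$ for large $h$.

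All proofs are in the Appendix.

## 3 CONCLUSION AND FUTURE WORK

Under Assumption 1, efficiently computable, width-independent certificates for unit-wise classes exist at two layers and fail at three. A width-independent explanation for three layers must therefore use something that Theorem 1 leaves out. It can assume that the initialization was sampled honestly, as Proposition 2 does. It can also try to use the training algorithm, or properties of the trained weights beyond their radius.

At polylogarithmic radius, the sample size needed for efficient certification lies between $h^{a}$, for any $a<1/8$, and $\tilde O(h)$. The exact exponent is open. Our results are asymptotic, and they do not address a constant radius or non-Gaussian initialization.

## REFERENCES

A. Bandeira, D. Kunisky, and A. Wein. Computational hardness of certifying bounds on constrained PCA problems. *ITCS*, 2020.

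P. Bartlett, D. Foster, and M. Telgarsky. Spectrally-normalized margin bounds for neural networks. *NeurIPS*, 2017.

A. Bogdanov, A. Rosen, and N. Vafa. Statistically undetectable backdoors in deep neural networks. arXiv:2607.09532, 2026.

M. Brennan and G. Bresler. Reducibility and statistical-computational gaps from secret leakage. *COLT*, 2020.

J. Briët, A. Naor, and O. Regev. Locally decodable codes and the failure of cotype for projective tensor products. *Electron. Res. Announc. Math. Sci.*, 2012.

S. Bubeck and M. Sellke. A universal law of robustness via isoperimetry. *NeurIPS*, 2021.

A. Daniely and E. Granot. Generalization bounds for neural networks via approximate description length. *NeurIPS*, 2019.

A. Daniely and E. Granot. On the sample complexity of two-layer networks: Lipschitz vs. element-wise Lipschitz activation. *ALT*, 2024.

J. Ding and Y. Hua. SQ lower bounds for random sparse planted vector problem. arXiv:2301.11124, 2023.

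M. Gastpar, I. Nachum, J. Shafer, and T. Weinberger. Fantastic generalization measures are nowhere to be found. arXiv:2309.13658, 2023.

S. Goldwasser, M. Kim, V. Vaikuntanathan, and O. Zamir. Planting undetectable backdoors in machine learning models. *FOCS*, 2022.

M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

Y. Lei and Y. Xie. Towards initialization-dependent and non-vacuous generalization bounds for overparameterized shallow neural networks. arXiv:2604.00505, 2026.

R. Magen and O. Shamir. Initialization-dependent sample complexity of linear predictors and neural networks. arXiv:2305.16475, 2023.

C. Mao and A. Wein. Optimal spectral recovery of a planted vector in a subspace. arXiv:2105.15081, 2021.

V. Nagarajan and J. Z. Kolter. Uniform convergence may be unable to explain generalization in deep learning. *NeurIPS*, 2019.

B. Neyshabur, Z. Li, S. Bhojanapalli, Y. LeCun, and N. Srebro. Towards understanding the role of over-parametrization in generalization of neural networks. arXiv:1805.12076, 2018.

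S. Singh, A. Golatkar, and A. Verma. Role of over-parameterization in generalization of 3-layer ReLU networks. *ICLR Tiny Papers*, 2024.

J. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 2012.

R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

T. Wang, Q. Berthet, and Y. Plan. Average-case hardness of RIP certification. *NeurIPS*, 2016.

S. Yekhanin. Locally decodable codes. *Found. Trends Theor. Comput. Sci.*, 2012.

I. Zadik, M. J. Song, A. Wein, and J. Bruna. Lattice-based methods surpass sum-of-squares in clustering. *COLT*, 2022.

## A APPENDIX

### A.1 Settings and Standard Tools

Throughout, $\lambda=\ln h$, and $h$ is large in terms of $a$ and $\epsilon$. As is customary for Gaussian reductions, we work with real arithmetic and do not track discretization. We use the following facts.

- **Gaussian concentration.** An $L$-Lipschitz function of a standard Gaussian vector deviates from its mean by more than $u$ with probability at most $2e^{-u^2/(2L^2)}$.
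- **Hoeffding's inequality** (Vershynin, 2018). A sum of independent variables with sub-Gaussian norms $K_i$ deviates from its mean by more than $u$ with probability at most $2\exp(-cu^2/\sum_iK_i^2)$, for an absolute constant $c>0$.
- **Matrix Chernoff bound** (Tropp, 2012). Let $X_i$ be independent positive semidefinite $m\times m$ matrices with $\|X_i\|_{\rm op}\le L$ and $\|\sum_i\mathbb EX_i\|_{\rm op}\le\mu$. For $u\ge\mu$,
$$\Pr\Big[\big\|\textstyle\sum_iX_i\big\|_{\rm op}\ge u\Big]\le m(e\mu/u)^{u/L}.$$
- **Contraction** (Ledoux & Talagrand, 1991). Composition with 1-Lipschitz functions does not increase Rademacher complexity. If the supremum is taken of an absolute value and the functions vanish at zero, the complexity at most doubles.

### A.2 Related Work

For two layers, Daniely & Granot (2024) prove initialization-dependent bounds with only logarithmic dependence on the width, and ask about deeper networks. Lei & Xie (2026) give two-layer bounds in terms of a path norm of the displacement. For deep networks, Bartlett et al. (2017) use $(2,1)$-norms of the displacement, which can grow with $h$ on $\mathcal F_R$. The deep bounds of Daniely & Granot (2019) require smooth activations.

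On the negative side, Magen & Shamir (2023) show that distance from a chosen reference matrix does not control capacity when that layer is followed by a specially designed Lipschitz function. We borrow their idea of letting the initialization identify the example while the update stores all the labels. In our setting, the rest of the network must consist of ReLU layers, and its initial weights must look Gaussian. The limitations found by Nagarajan & Kolter (2019) and Gastpar et al. (2023) are statistical. Ours applies even where the Rademacher complexity is small.

Proving that certification is hard by planting an undetectable counterexample is an established method (Wang et al., 2016; Bandeira et al., 2020). So is transforming a planted problem by a linear map and restoring the covariance with fresh noise (Brennan & Bresler, 2020). Goldwasser et al. (2022) and Bogdanov et al. (2026) hide backdoors in random weights, and these act through changes to the input. We need one initialization to support all $2^m$ labelings through small changes to the weights.

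Our code is the Reed–Muller code with its usual decoding along lines (see Yekhanin, 2012). Briët et al. (2012) used locally decodable codes to obtain lower bounds in Banach space geometry. The proof of Proposition 2 adapts the isoperimetry argument of Bubeck & Sellke (2021).

Evidence for Assumption 1 includes the low-degree bounds of Mao & Wein (2021) and the statistical-query bounds of Ding & Hua (2023), both for closely related variants. The lattice algorithm of Zadik et al. (2022) needs an essentially noiseless planted vector, whereas ours has constant noise. Step 6 below follows the Hermite calculation of Mao and Wein.

### A.3 Proof for Lemma 1

Note that $a<a'<1/8$. Put $C_0=2a'/(a'-a)>2$, and let $q$ be the power of two in $[\lambda^{C_0},2\lambda^{C_0})$. Set

$$p=\Big\lfloor\frac{a'\lambda}{\ln q}\Big\rfloor,\qquad N=q^p,\qquad n=\Big\lfloor\frac h{N^2}\Big\rfloor,\qquad M=hN^2,\qquad\rho=\frac1{qN\lambda^{12}}.$$

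Since $h^{a'}/q<N\le h^{a'}$, these parameters have the stated orders. We take $C=3C_0+12$. All estimates below are uniform in $S$.

**Step 1: the code.** We have $2\le p\le\lambda/2$. Choose $I\subset\mathbb F_q$ of size $\lfloor q/p\rfloor\ge q/\lambda$. Then

$$N\ge|I|^p\ge N\lambda^{-p}\ge Nh^{-a'/C_0}\ge h^a\ge m,$$

so we can fix distinct points $z_1,\dots,z_m\in I^p$.

Let $y\in\{\pm1\}^m$. Interpolation on $I^p$ gives a polynomial $Q_y$ over $\mathbb F_q$, of total degree at most $p(|I|-1)\le q-2$, with $Q_y(z_k)=1$ if $y_k=1$ and $Q_y(z_k)=0$ otherwise. Fix an $\mathbb F_2$-linear map $\mathbb F_q\to\mathbb F_2$ sending $1$ to $1$. Let $\omega_y(z)\in\{0,1\}$ be the image of $Q_y(z)$, regarded as an integer.

Let $\mathcal L_k$ be the family of lines through $z_k$, each with $z_k$ removed. It consists of $N'=(N-1)/(q-1)$ disjoint sets of size $q-1$. A univariate polynomial of degree at most $q-2$ sums to zero over $\mathbb F_q$. In characteristic two this gives $\sum_{z\in T}Q_y(z)=Q_y(z_k)$ for every $T\in\mathcal L_k$. Therefore

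$$\omega_y(T):=\sum_{z\in T}\omega_y(z)\in\{0,\dots,q-1\}\quad\text{is odd if and only if }y_k=1.\tag{1}$$

The set $\mathcal J=\{(k,T):k\le m,\ T\in\mathcal L_k\}$ has at most $N^2$ elements.

**Step 2: the map.** Draw $\mathbf U^0$ with independent $N(0,1/h)$ entries, and write $g_{ik}=\sqrt h\langle\mathbf u_i^0,\mathbf x_k\rangle\sim N(0,1)$. Label $N^2n\le h$ of the first-layer units by triples $i=(z,t,l)\in\mathbb F_q^p\times[n]\times[N]$. Define $A:\mathbb R^h\to\mathbb R^{\mathcal J\times[n]}$ by

$$(A\phi)_{k,T,t}=\frac1{\lambda\sqrt{qN}}\sum_{z\in T}\sum_{l=1}^N\sin\big(\lambda^2g_{(z,t,l),k}\big)\,\phi_{(z,t,l)}.$$

If $\|A\|_{\rm op}>1$, replace $A$ by zero.

Give each $j\in[h]$ its own $|\mathcal J|$ observations, and concatenate them into $\xi^{(j)}\in\mathbb R^{\mathcal J\times[n]}$. With fresh independent $\zeta'_j\sim N(0,I_h)$, set

$$\sqrt h\,\mathbf v_j^0=A^\top\xi^{(j)}+(I_h-A^\top A)^{1/2}\zeta'_j.\tag{2}$$

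This takes polynomial time. Under the null law and given $\mathbf U^0$, the vectors (2) are independent $N(0,I_h)$. This proves part 1.

We next show that $A$ is replaced with probability $o(1)$. For $k\ne k'$, admissibility gives $\chi:=\langle\mathbf x_k,\mathbf x_{k'}\rangle\in[0,1-1/(2\lambda^2)]$. Given $g_{ik}$, the variable $g_{ik'}$ is Gaussian with variance $1-\chi^2\ge1/(2\lambda^2)$. Hence

$$\big|\mathbb E[\sin(\lambda^2g_{ik'})\mid g_{ik}]\big|\le e^{-\lambda^4(1-\chi^2)/2}\le e^{-\lambda^2/4}.\tag{3}$$

Let $E_{z,t}$ be the $N\times m$ matrix with entries $\sin(\lambda^2g_{(z,t,l),k})$. Its rows are independent and have squared norm at most $m\le N$. By (3), their second-moment matrix has operator norm at most $2$. The matrix Chernoff bound gives

$$\Pr\big[\|E_{z,t}\|_{\rm op}^2\ge N\lambda^2\big]\le m(2e/\lambda^2)^{\lambda^2}.$$

There are at most $h$ pairs $(z,t)$, so with probability $1-o(1)$ none of these events occurs. Write $\phi_{z,t}=(\phi_{(z,t,l)})_{l\le N}$. Cauchy–Schwarz and the disjointness of the sets in each $\mathcal L_k$ then give

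$$\|A\phi\|^2\le\frac1{\lambda^2N}\sum_{z,t}\|E_{z,t}^\top\phi_{z,t}\|^2\le\|\phi\|^2.$$

**Step 3: the first layer.** In Steps 3–5 we work under the planted law. With probability $1-o(1)$,

$$\|[\mathbf r]_+\|_1\ge\sqrt n/4,\qquad\Big|\sum_tr_t\Big|\le\lambda.$$

The first bound holds because $\|[\mathbf r]_+\|_1/\sqrt n\to1/\sqrt{2\pi}$ in probability, and the second by Chebyshev's inequality. Fix such an $\mathbf r$. It is independent of $\mathbf U^0$.

Let $H(\theta)=\mathbb E\big[\sin(\lambda^2g)[g+\theta]_+\big]$, where $g$ is standard Gaussian with density $\varphi$. Then $H''(\theta)=-\sin(\lambda^2\theta)\varphi(\theta)$. With $\Delta=\pi/(2\lambda^2)$,

$$|H(0)-2H(\Delta)+H(2\Delta)|=\int_0^{2\Delta}\min(\theta,2\Delta-\theta)\sin(\lambda^2\theta)\varphi(\theta)\,d\theta\ge\frac{2\varphi(1)}{\lambda^4}.$$

So one of $|H(\Delta)-H(0)|$ and $|H(2\Delta)-H(0)|$ is at least $2\varphi(1)/(3\lambda^4)>1/(10\lambda^4)$. By continuity, there are $\theta_0\in[0,1]$ and $\varsigma\in\{\pm1\}$, depending only on $\mathbf r$ and $h$, such that

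$$\|[\mathbf r]_+\|_1\big(H(\theta_0)-H(0)\big)=\varsigma\,\frac{\sqrt n}{40\lambda^4}.\tag{4}$$

For a labeling $y$, put $\theta_i^y=\theta_0\,\omega_y(z)\mathbf 1\{r_t>0\}$ for $i=(z,t,l)$, and $\theta^y_i=0$ for the unlabeled units. Define

$$\mathbf u_i=\mathbf u_i^0+\sqrt{2/h}\;\theta_i^y\,\mathbf e_1.$$

The first hidden layer on input $\mathbf x_k$ is then $\phi_k^y=h^{-1/2}\big([g_{ik}+\theta_i^y]_+\big)_{i\le h}$.

We record three estimates. They hold simultaneously, for all indices and labelings, with probability $1-o(1)$ over $\mathbf U^0$.

*(i) Norms.* We have $\|\mathbf U^0\mathbf x_k\|\le2$ for all $k$, and hence $\|\phi_k^y\|\le3$.

*(ii) Averages.* Let $\mu_k^y=\frac1h\sum_i[g_{ik}+\theta_i^y]_+$. Its mean $\mu^y$ does not depend on $k$, and $\mu^y\ge\mathbb E[g]_+>1/3$. Gaussian concentration gives $|\mu_k^y-\mu^y|\le h^{-1/4}$ for all $k$ and $y$, except with probability $2m2^me^{-\sqrt h/2}=o(1)$.

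*(iii) Correlations.* For $\omega\in\{0,1\}$, let

$$Y_{z,k',k}(\omega)=\sum_{t,l}r_t\sin\big(\lambda^2g_{(z,t,l),k'}\big)\big[g_{(z,t,l),k}+\omega\theta_0\mathbf 1\{r_t>0\}\big]_+.$$

The summands are independent with sub-Gaussian norms $O(|r_t|)$, and $\sum_{t,l}r_t^2=N$. Each of these $2Nm^2$ variables is therefore within $\lambda\sqrt N$ of its mean, except with probability $2e^{-\Omega(\lambda^2)}$.

If $k'\ne k$, then by (3) the mean has absolute value at most $2N\sqrt n\,e^{-\lambda^2/4}\le1$. If $k'=k$, the mean is

$$NH(0)\sum_tr_t+\omega N\|[\mathbf r]_+\|_1\big(H(\theta_0)-H(0)\big).$$

Using $|H(0)|\le1$ and (4), we obtain in all cases

$$\Big|Y_{z,k',k}(\omega)-\varsigma\,\omega\,\mathbf 1\{k'=k\}\frac{N\sqrt n}{40\lambda^4}\Big|\le2N\lambda.\tag{5}$$

From now on, fix $\mathbf U^0$ such that (i)–(iii) hold and $A$ was not replaced. The rows $\mathbf v_j^0$ are then independent and identically distributed.

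**Step 4: the second layer.** Fix $y$ and $k$, and let $Z_j=\sqrt h\langle\mathbf v_j^0,\phi_k^y\rangle$. Let $s_{j,k',T}$ be the hidden sign of the observation in position $(k',T)$ of $\xi^{(j)}$. By (2) and the value of $\rho$,

$$\begin{aligned}Z_j&=\frac1{\sqrt{2\rho}}\sum_{(k',T)\in\mathcal J}s_{j,k',T}\sum_tr_t(A\phi_k^y)_{k',T,t}+G_j\\&=\frac{\lambda^5}{\sqrt{2h}}\sum_{(k',T)\in\mathcal J}s_{j,k',T}\sum_{z\in T}Y_{z,k',k}(\omega_y(z))+G_j.\end{aligned}$$

Here $G_j$ is centered Gaussian. Its variance is at most $\|\phi_k^y\|^2\le9$, because the Gaussian part of (2) has covariance at most $I_h$.

Put

$$\Lambda=\frac{\lambda N\sqrt n}{40\sqrt{2h}}\in\Big[\frac\lambda{80},\frac\lambda{56}\Big],\qquad K_j=\varsigma\sum_{T\in\mathcal L_k}s_{j,k,T}\,\omega_y(T)\in\mathbb Z.$$

The double sum above has at most $qN^2$ terms. By (5), their errors contribute at most $2qN^3\lambda^6/\sqrt h$ in total. This is $o(1)$, since $N\le h^{1/8}$. Thus, for every value of the signs,

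$$|Z_j-\Lambda K_j-G_j|\le\Lambda/8.\tag{6}$$

**Step 5: the output layer.** Consider the trapezoid

$$\Gamma(x)=\frac4\Lambda\Big([x+\tfrac\Lambda2]_+-[x+\tfrac\Lambda4]_+-[x-\tfrac\Lambda4]_++[x-\tfrac\Lambda2]_+\Big).$$

It takes values in $[0,1]$, equals $1$ for $|x|\le\Lambda/4$, and vanishes for $|x|\ge\Lambda/2$. Let $\eta=\rho N'$, so that $q^{-2}\lambda^{-12}\le\eta\le\lambda^{-12}$. Define

$$\psi(x)=\frac{16}\eta\sum_{\substack{0<\nu<q\\ \nu\text{ odd}}}\Gamma(x-\nu\Lambda)-4\Gamma(x).$$

The event $|G_j|>\Lambda/8$ has probability $e^{-\Omega(\lambda^2)}$, while $|\psi|\le16/\eta=\lambda^{O(1)}$. Hence (6) gives

$$\mathbb E\psi(Z_j)=\frac{16}\eta\Pr[K_j\text{ is odd and }0<K_j<q]-4\Pr[K_j=0]+o(1).$$

There are two cases.

- If $y_k=-1$, then $K_j$ is even by (1). It is zero whenever all $N'$ signs $s_{j,k,T}$ vanish, which has probability at least $1-\eta$. So $\mathbb E\psi(Z_j)\le-4+o(1)$.
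- If $y_k=1$, consider the event that exactly one of these signs is nonzero and that it equals $\varsigma$. Its probability is $N'\frac\rho2(1-\rho)^{N'-1}\ge\frac\eta2(1-\eta)$. On this event, $K_j$ is odd and lies in $(0,q)$ by (1). So $\mathbb E\psi(Z_j)\ge8-4-o(1)$.

In both cases,

$$y_k\,\mathbb E\psi(Z_j)\ge4-o(1).\tag{7}$$

Expand $\psi$ as an average of $2q+4$ hinges:

$$\psi(x)=\frac1{2q+4}\sum_{\iota=1}^{2q+4}\gamma_\iota[x-b_\iota]_+,\qquad|\gamma_\iota|\le\frac{64(2q+4)}{\eta\Lambda}=O(q^3\lambda^{11}),\qquad|b_\iota|\le q\Lambda.$$

Choose independent uniform indices $\iota(1),\dots,\iota(h)$, and set

$$w_j=\frac{\gamma_{\iota(j)}}{\sqrt h},\qquad v_{j,i}=v_{j,i}^0-\frac{b_{\iota(j)}}{h\mu^y}.$$

Together with the first layer of Step 3, this defines a network $f_y$. It belongs to $\mathcal F_R$, because $\sqrt2$, $3q\Lambda$ and $\max_\iota|\gamma_\iota|$ are all at most $R=\lambda^{3C_0+12}$. Its output is

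$$f_y(\mathbf x_k)=\frac1h\sum_{j=1}^h\gamma_{\iota(j)}\Big[Z_j-b_{\iota(j)}\frac{\mu_k^y}{\mu^y}\Big]_+.$$

By (ii), replacing $\mu_k^y/\mu^y$ with $1$ changes this by at most $\lambda^{O(1)}h^{-1/4}=o(1)$. After the replacement, the summands are independent with mean $\mathbb E\psi(Z_j)$. Since $|K_j|\le N$, (6) shows that their sub-Gaussian norms are at most $N\lambda^{O(1)}$. By Hoeffding's inequality, their average is within $1$ of its mean, except with probability

$$2\exp\big(-h/(N^2\lambda^{O(1)})\big)\le2\exp(-h^{2/3}).$$

Take a union bound over the $m2^m$ pairs $(k,y)$ and use (7). With probability $1-o(1)$, we get $y_kf_y(\mathbf x_k)\ge2$ for all $k$ and $y$. This proves part 2.

**Step 6: low-degree polynomials.** Let $D=\lfloor h^{1-8a-\epsilon}\rfloor$. Then

$$\frac{DM}{\rho^2n^2}=h^{-\epsilon/2+o(1)}.\tag{8}$$

Let $\mathsf h_j$ be the orthonormal Hermite polynomials. Given $\mathbf r$, the likelihood ratio of one observation is square-integrable and equals $\sum_jc_j\mathsf h_j(\langle\mathbf r,\xi\rangle)$, where

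$$c_j=\mathbb E\,\mathsf h_j\big(s/\sqrt{2\rho}+g/\sqrt2\big)=2^{-j/2}\,\mathbb E\,\mathsf h_j(s/\sqrt\rho).$$

Thus $c_0=1$, $c_2=0$, and $c_j=0$ for odd $j$.

Let $\mathcal E$ be the $L^2$ norm, under the null law, of the component of the full likelihood ratio in degrees $1,\dots,D$. Let $\mathbf r'$ be an independent copy of $\mathbf r$. The identity $\mathbb E_{\rm null}[\mathsf h_j(\langle\mathbf r,\xi\rangle)\mathsf h_{j'}(\langle\mathbf r',\xi\rangle)]=\mathbf 1\{j=j'\}\langle\mathbf r,\mathbf r'\rangle^j$ gives

$$\mathcal E^2=\sum_{\nu=1}^D\mathbb E\langle\mathbf r,\mathbf r'\rangle^\nu\cdot[x^\nu]\Big(1+\sum_{j\ge4}c_j^2x^j\Big)^M,$$

where $[x^\nu]$ extracts a coefficient. Only even $\nu\ge4$ contribute.

The formula $\sqrt{j!}\,\mathsf h_j(u)=\mathbb E(u+\mathrm ig)^j$ gives $|\mathsf h_j(0)|\le1$. For $|u|\ge1$ it also gives

$$\mathsf h_j(u)^2\le(|u|+\sqrt j)^{2j}/j!\le(4eu^2)^j.$$

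Hence, for $j\ge4$,

$$c_j^2\le2^{-j}\big(1+\rho(4e/\rho)^{j/2}\big)^2\le4\rho^2(6/\rho)^j.$$

For $0<x\le\rho/12$, it follows that $\sum_{j\ge4}c_j^2x^j\le(12x)^4/(2\rho^2)$.

Choose $x=\frac1{12}(\nu\rho^2/M)^{1/4}$. This is at most $\rho/12$, because $\nu\le D\le\rho^2n^2/M\le\rho^2M$. All coefficients of the series are nonnegative, so the coefficient of $x^\nu$ is at most $x^{-\nu}e^{\nu/2}$. Also $\mathbb E\langle\mathbf r,\mathbf r'\rangle^\nu\le(\nu/n)^{\nu/2}$. By (8),

$$\mathcal E^2\le\sum_{\nu\ge4}\bigg(20\Big(\frac{DM}{\rho^2n^2}\Big)^{1/4}\bigg)^\nu=o(1).$$

Finally, condition on $\mathbf U^0$ and the $\zeta_j'$. They are independent of the observations and have the same law under both hypotheses. By (2), $\mathbf V^0$ is then affine in the observations, so $P$ is a polynomial of degree at most $D$ in them. By Cauchy–Schwarz, its two conditional expectations differ by at most $\mathcal E$ times its conditional $L^2$ norm under the null law. Averaging and applying Jensen's inequality proves part 3. ∎

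### A.4 Proof of Theorem 1

We first show that, under Assumption 1, every polynomial-time test has advantage $o(1)$ at the parameters of Lemma 1.

Suppose that some test has advantage at least a positive constant along a subsequence. Take $\lceil\lambda\rceil M$ observations and split them into $\lceil\lambda\rceil$ batches. Rotate each batch by its own uniformly random orthogonal matrix. Under either law, the batches are now independent instances with parameters $(M,n,\rho)$.

Run the test on each batch, and compare the fraction of acceptances with the midpoint of the two acceptance probabilities. The resulting test has error tending to zero. However, $n\le M$, $\rho=h^{-a'+o(1)}$, and

$$\frac{\rho^2n^2}{\lceil\lambda\rceil M}=h^{1-8a'+o(1)}\qquad\text{with }1-8a'>0.$$

This contradicts Assumption 1.

**(a)** Apply the map of Lemma 1, with $S$ supplied as advice, and accept if $B<1/2$. Under the planted law, $S$ is shattered with probability $1-o(1)$. In that case $B\ge\mathcal R_S(\ell\circ\mathcal F_R)=1/2$, so the test accepts with probability $o(1)$. The same must hold under the null law, where the initialization is exactly Gaussian.

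**(b)** Apply the same map, draw $S'$ independently, and accept if $B'<1/2$. If $S$ is shattered, some $f\in\mathcal F_R$ has margin at least $1$ on the points of $S'$ and misclassifies all other points of $S$. This $f$ has zero ramp loss on $S'$ and error at least $1/2$ on $\mathcal D$. The test therefore accepts with probability at most $\delta+o(1)$ under the planted law, and hence also under the null law.

**(c)** We have $P\ge B^L\ge0$. Parts 2 and 3 of Lemma 1 give

$$(1-o(1))\,2^{-L}\le\mathbb E_{\rm planted}P\le(1+o(1))(\mathbb E_{\rm null}P^2)^{1/2}.$$

Taking $L$-th roots and using part 1 completes the proof. ∎

### A.5 Proof of Proposition 1

For a class $\mathcal G$, write $\mathcal A(\mathcal G)=\mathbb E_\sigma\sup_{g\in\mathcal G}|\sum_k\sigma_kg(\mathbf x_k)|$. The linear functions available to the $i$-th first-layer unit satisfy

$$\mathcal A\le\kappa_i:=R\sqrt{m/h}+\|\mathbf u_i^0\mathbf X\|.$$

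Applying a ReLU at most doubles $\mathcal A$. For a linear combination, $\mathcal A$ is at most the sum of the values of $\mathcal A$ for its terms, each multiplied by the largest allowed absolute coefficient. After removing the loss by contraction, we get

$$m\,\mathcal R_S(\ell\circ\mathcal F_R)\le4\sum_{j,i}\frac R{\sqrt h}\Big(|v^0_{j,i}|+\frac Rh\Big)\kappa_i\le4R\big(\|\mathbf V^0\|_F+R\big)\|\kappa\|.$$

Moreover, $\|\kappa\|\le R\sqrt m+\|\mathbf U^0\mathbf X\|_F$. For two layers, the same argument gives $2\sum_iR\kappa_i/\sqrt h\le2R\|\kappa\|$. ∎

### A.6 Proof of Proposition 2

Note that $1/m\le\tau\le1$, and put $\bar\tau=\sqrt{\tau\ln(e/\tau)}$. Write $\mathbf U^0\mathbf x_k=\mathbf o+G\bar{\mathbf x}_k$, where the vector $\mathbf o$ and the matrix $G$ have independent $N(0,1/(2h))$ entries. With probability $1-e^{-\Omega(h)}$, we have $\|\mathbf o\|\le1$ and $\|\mathbf V^0\|_{\rm op}\le3$. Fix such $\mathbf o$ and $\mathbf V^0$.

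For $\theta,\mathbf b,\mathbf w\in\mathbb R^h$ with $\|\theta\|\le R$, $\|\mathbf b\|\le3R^2$ and $\|\mathbf w\|\le R$, define

$$\phi_k(\theta)=[\mathbf o+\theta+G\bar{\mathbf x}_k]_+,\qquad F_k=\big\langle\mathbf w,[\mathbf V^0\phi_k(\theta)+\mathbf b]_+\big\rangle.$$

The means $\mu(\theta)=\mathbb E_G\phi_k(\theta)$ and $\bar F=\mathbb E_GF_k$ do not depend on $k$. They satisfy $\|\mu(\theta)\|\le3R$ and $|\bar F|\le12R^3$. Let $\Psi(\theta)$ be the matrix with columns $\phi_k(\theta)-\mu(\theta)$. In each of the three balls, take a net whose mesh is $\sqrt\tau$ times the radius and whose size is at most $(3/\sqrt\tau)^h$.

For unit vectors $\mathbf p,\mathbf p'$, the function $G\mapsto\mathbf p^\top\Psi(\theta)\mathbf p'$ is centered and $\sqrt{\tau m}$-Lipschitz in Frobenius norm. For each $\sigma\in\{\pm1\}^m$, the function $G\mapsto\frac1m\sum_k\sigma_k(F_k-\bar F)$ is centered and $3R\sqrt\tau$-Lipschitz.

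Apply Gaussian concentration with a union bound over the three nets, over $1/4$-nets for $\mathbf p$ and $\mathbf p'$, and over all $\sigma$. Since $m\le h$, the number of events is $\exp(O(h\ln(e/\tau)))$. With probability $1-e^{-\Omega(h)}$, all net points therefore satisfy

$$\|\Psi(\theta)\|_{\rm op}=O(\sqrt m\,\bar\tau),\qquad\frac1m\sum_k|F_k-\bar F|=O(R\bar\tau).\tag{9}$$

With the same probability, $\|G\bar{\mathbf x}_k\|\le1$ for all $k$, so $\|\phi_k(\theta)\|\le3R$.

Now let $f\in\mathcal F_R$, so that $\|\mathbf V\|_{\rm op}\le4R$. We make three replacements, and measure each error by its mean absolute value over $k$.

1. Write $(\mathbf U-\mathbf U^0)\mathbf x_k=\theta'+G'\bar{\mathbf x}_k$, with $\|\theta'\|,\|G'\|_F\le R$. Then $\frac1m\sum_k\|G'\bar{\mathbf x}_k\|\le R\sqrt\tau$. Replacing this displacement by the net point $\theta$ nearest to $\theta'$ costs at most $8R^3\sqrt\tau$.
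2. Replace $(\mathbf V-\mathbf V^0)\phi_k(\theta)$ by $(\mathbf V-\mathbf V^0)\mu(\theta)$. By (9), this costs at most $R\|(\mathbf V-\mathbf V^0)\Psi(\theta)\|_F/\sqrt m=O(R^2\bar\tau)$.
3. Replace $(\mathbf V-\mathbf V^0)\mu(\theta)$ and $\mathbf w$ by their nearest net points. This costs $O(R^3\sqrt\tau)$.

Together with (9), this shows that $\frac1m\sum_k|f(\mathbf x_k)-\bar F|=O(R^3\bar\tau)$ for some number $\bar F$ with $|\bar F|\le12R^3$. By contraction,

$$\mathcal R_S(\ell\circ\mathcal F_R)\le O(R^3\bar\tau)+\frac{12R^3}{\sqrt m}=O(R^3\bar\tau).\qquad∎$$
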